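# Time Regained: The mixing time of adaptive Markov chain Monte Carlo for Bayesian variable selection with very large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive Metropolis–Hastings samplers for Bayesian variable selection learn the posterior inclusion probabilities and use them to change many variables in one move. They mix in $O(1)$ iterations when the inclusion indicators are independent a posteriori, but their speed on actual regression posteriors has not been known. This paper determines it, up to logarithmic factors, for a well-specified spike-and-slab model with Gaussian design and a sample size $n$ that may be nearly linear in the sparsity. If about $m$ variables remain uncertain, the mixing time from a warm start is $1+m^2/n$. A Rao–Blackwellised estimate from a single posterior draw gives a proposal that attains this rate, and no choice of the $2p$ tuning parameters does better. Constant-time mixing therefore survives until $m\approx\sqrt n$, which is also where the posterior ceases to resemble a product measure. Both bounds come from general results on the hypercube, which identify the sum of squared posterior covariances as the obstacle. An adaptive algorithm started from the prior reaches the same rate after a burn-in of explicit cost. No minimum signal strength is assumed.

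**Keywords**: variable selection; spike-and-slab priors; adaptive Markov chain Monte Carlo; mixing time; weak Poincaré inequality; mean-field approximation

## 1 Introduction

Bayesian variable selection requires sampling from a distribution on $2^p$ models. When $p$ is very large, add-delete-swap samplers spend almost all their time proposing irrelevant variables. Informed samplers (Zanella, 2020) avoid this, but evaluate of the order of $p$ models in every iteration. Griffin, Łatuszyński and Steel (2021), henceforth GLS, proposed instead to learn an addition and a deletion probability for each variable, and to propose all changes independently. An iteration then needs one marginal likelihood evaluation and can replace a large part of the model. They report gains of up to four orders of magnitude, and their proposal underlies later algorithms such as that of Liang et al. (2022).

The argument of GLS is that most pairs of indicators are almost uncorrelated a posteriori, and that their sampler mixes in $O(1)$ steps if the indicators are exactly independent. This leaves open whether the many small correlations matter collectively, and whether $2p$ parameters can be learned at a reasonable cost. Their ergodicity theorem does not address these questions, since its constants are exponential in $p$.

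Rates are known for other algorithms. Yang et al. (2016) obtain a bound roughly linear in $p$ for the add-delete-swap sampler, and Zhou et al. (2022) obtain an iteration count free of $p$ for an informed sampler. Both use conditions under which the posterior concentrates on one model. Kumar et al. (2025) allow model uncertainty. For expected sparsity $k$, they show that rejection sampling from a product measure succeeds if $n\gtrsim k^3$, up to logarithms. Kumar et al. (2026) reach $n\gtrsim k^{3/2}$ with a chain that changes one variable at a time. For Ising models, Lee (2023) updates large random blocks by rejection sampling from product proposals, which are recomputed at every state.

We find the mixing time of the GLS sampler in the Bayesian model used by Kumar et al. Let $g$ be the slab variance when the covariates have approximately unit norm, and let $m=1+k/\sqrt{1+g}$. This is roughly the number of variables whose inclusion the data cannot settle. Theorem 1 shows that, for $g\geq\log p$ and up to powers of $\log p$, the warm-start mixing time is

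$$1+m^2/n .$$

The upper bound holds for a proposal learned from one posterior draw, and the lower bound holds for every value of the $2p$ parameters. For $m\ll\sqrt n$, the posterior is close in total variation to a product measure, so the idealisation of GLS is accurate. For $m\gg\sqrt n$, it is asymptotically singular to every product measure. The sampler nevertheless needs fewer iterations, by a factor of about $n/m$, than any sampler that changes a bounded number of variables at a time.

Section 2 gives the two bounds for general targets, and Section 3 applies them to regression. Section 4 bounds the cost of adaptation and gives a weaker guarantee that holds for every design. Proofs, with the sources of the techniques they use, are in the Appendix.

## 2 Mixing of Samplers with Product Proposals

### 2.1 The Setting

Let $\pi$ be a positive distribution on $\Gamma=\{0,1\}^p$. We identify a model $\gamma$ with its set of included variables, and write

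$$\pi_j=\pi(\gamma_j=1),\qquad r_j(\gamma)=\pi(\gamma_j=1\mid\gamma_{-j}).$$

Given $\eta=(A,D)\in[0,1]^{2p}$, the *product proposal* $q_\eta$ adds each excluded variable $j$ with probability $A_j$ and deletes each included variable $j$ with probability $D_j$, independently. Let $P_\eta$ be the resulting Metropolis–Hastings kernel and $\bar a_\eta$ its stationary acceptance rate.

The *adaptively scaled individual adaptation* (ASI) kernel of GLS uses a scale $\zeta\in(0,1]$ and

$$A_j=\frac{\zeta\hat\pi_j}{\max\{\hat\pi_j,1-\hat\pi_j\}},\qquad D_j=\frac{\zeta(1-\hat\pi_j)}{\max\{\hat\pi_j,1-\hat\pi_j\}}. \tag{1}$$

Here $\hat\pi$ is the Rao–Blackwellised estimate from models $\gamma^1,\dots,\gamma^N$,

$$\hat\pi_j=\frac1N\sum_{l=1}^N r_j(\gamma^l). \tag{2}$$

Computing all the $r_j$ at one model costs $O(p)$ evaluations, and we call this a *pass*. Put $\hat v_j=\min\{\hat\pi_j,1-\hat\pi_j\}$ and $\hat\Delta=2\sum_j\hat v_j$.

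The mixing time from a warm start is

$$\rho(P)=\min\Big\{t:\ \sup_{\mu\le10\pi}\|\mu P^t-\pi\|_{TV}<1/2\Big\},$$

where $\mu$ ranges over probability measures. Our upper bounds also cover much poorer starts. Indeed, if $\mu\le M\pi$ has mass at most one, the Cauchy–Schwarz inequality gives

$$|\mu(P^tf-\pi(f))|\le\{M\operatorname{Var}_\pi(P^tf)\}^{1/2}. \tag{3}$$

Let $\nabla_jf$ be the value of $f$ at $\gamma_j=1$ minus its value at $\gamma_j=0$. The Gibbs sampler that updates each coordinate at rate one has Dirichlet form

$$\mathcal G(f)=\sum_jE_\pi\operatorname{Var}_\pi(f\mid\gamma_{-j})=\sum_jE_\pi[r_j(1-r_j)(\nabla_jf)^2].$$

In this section we assume that, for some $\tau\ge1$ and $\delta\geq0$,

$$\operatorname{Var}_\pi f\le\tau\,\mathcal G(f)+\delta\|f\|_\infty^2\quad\text{for all }f. \tag{4}$$

This is a weak Poincaré inequality (see e.g. Andrieu et al., 2022). It says that the Gibbs sampler relaxes in about $\tau$ sweeps, that is, in $\tau p$ updates.

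### 2.2 Time Regained: An Upper Bound

The first result shows when one ASI iteration does the work of $\zeta p$ Gibbs updates.

**Proposition 1.** *Suppose that (4) holds and that $\hat\pi\in(0,1)^p$ satisfies*

$$\sum_jE_\pi\big(|r_j-\hat\pi_j|-\epsilon\hat v_j\big)_+\le\delta \tag{5}$$

*for some $0<\epsilon\le1/2$.*

*(i) Let $1\le z\le1/\epsilon$ and $0<\zeta\le\min\{1/4,\,1/(6z\epsilon^2\hat\Delta)\}$. For an absolute constant $C$, all $t$ and all $|f|\le1$, the ASI kernel $P$ satisfies*

$$\operatorname{Var}_\pi(P^tf)\le e^{-\zeta t/(6\tau)}+C\tau\zeta^{-1}(\delta+e^{-z/2}).$$

*(ii) The product measure $\nu$ with marginals $\hat\pi$ satisfies*

$$\|\pi-\nu\|_{TV}\le p^{-1}+2\delta\log p+\big(e^{8\epsilon^2\hat\Delta\log p}-1\big)^{1/2}.$$

**Remark 1.** Part (i) does not require $\pi$ to be close to $\nu$. If $\epsilon^2\hat\Delta$ is large, the two can be almost singular, and an independence sampler proposing from $\nu$ is useless. Scaling the proposal makes the cost of dependence linear in $\epsilon^2\hat\Delta$.

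### 2.3 Time Lost: A Lower Bound for Every Tuning

For a set $U$ of variables and $j\in U$, define

$$R_j=\sum_{i\in U\setminus\{j\}}\operatorname{Cov}_\pi(\gamma_i,\gamma_j)^2,\qquad R=\sum_{j\in U}R_j.$$

**Proposition 2.** *Suppose that (4) holds with $\delta\le p^{-2}$, and that $\pi_j\le1/5$ for all $j\in U$. There is a constant $C_\tau$, depending only on $\tau$, such that for every $\eta\in[0,1]^{2p}$ the stationary chain with kernel $P_\eta$ satisfies*

$$\bar a_\eta\sum_{j\in U}(A_j+D_j)R_j\le C_\tau,\qquad \sum_{j\in U}R_j\,\mathbb P\big(\gamma_j^{(1)}\ne\gamma_j^{(0)}\big)\le C_\tau .$$

**Remark 2.** However the sampler is tuned, some variable in $U$ changes with probability at most $C_\tau/R$ per iteration. It is therefore not enough for each posterior correlation to be small, because their squares add up.

## 3 Mixing Time for Regression Posteriors

Let $X$ be an $n\times p$ matrix with columns $x_j$ and independent $\mathrm N(0,1/n)$ entries, and let

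$$y=X\beta^\star+w,\qquad w\sim\mathrm N(0,I_n). \tag{6}$$

The $\beta_j^\star$ are independent. Each is $\mathrm N(0,g)$ with probability $h=k/p$ and zero otherwise, and $X,\beta^\star,w$ are independent. Let $\gamma^\star$ be the support of $\beta^\star$. From now on $\Pi$ is the posterior of the coefficients and $\pi$ is the posterior of the model. We put $L=\log p$ and assume

$$k\ge1,\qquad kL^{40}\le n\le p,\qquad 0<g\le p^2. \tag{7}$$

The powers of $L$ have not been optimised. Define

$$m=1+\frac{k}{\sqrt{1+g}},\qquad \epsilon=L^7\sqrt{\frac mn},\qquad \zeta^\star=\min\Big\{\frac14,\frac{n}{m^2L^{19}}\Big\}.$$

All statements are for large $p$, uniformly under (7), and $c,C$ denote positive absolute constants. A quantity is *negligible* if it is $O(p^{-a})$ for every $a$. We write $\delta_p$ for a negligible sequence, which may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

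Four lemmas verify the hypotheses of Section 2.

**Lemma 1 (Localisation).** *Let $\beta$ be a draw from $\Pi$, with support $\gamma$. W.o.p., $\|\beta-\beta^\star\|_\infty\le2L$, both supports have size at most $kL^2$, and they differ in at most $2mL^2$ variables.*

**Lemma 2 (Relaxation of the Gibbs Sampler).** *W.o.p., (4) holds with $\tau=3$ and $\delta=\delta_p$.*

**Lemma 3 (Stable Conditional Probabilities).** *There is a set $\Gamma_0\subset\Gamma$, determined by the data, for which the following holds w.o.p. We have $\pi(\Gamma_0)\ge1-\delta_p$. If $\hat\pi$ is either $(\pi_1,\dots,\pi_p)$ or an estimate (2) from any $N\geq1$ models in $\Gamma_0$, then $\hat\Delta\le9mL^2$ and*

$$|r_j(\gamma)-\hat\pi_j|\le\epsilon\hat v_j+\delta_p\qquad\text{for all }j\text{ and all }\gamma\in\Gamma_0. \tag{8}$$

**Lemma 4 (Accumulated Correlation).** *Let $g\ge L$, $m\ge L^3$ and $U=\{j:0.1\le\pi_j\le0.2\}$. W.o.p., $|U|\ge m/L$ and $R\ge c|U|^2/n$.*

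Combining these with Propositions 1 and 2 gives the main result.

**Theorem 1 (Mixing Time).** *Under (6) and (7), the following statements hold w.o.p.*

*(i) For every $\hat\pi$ as in Lemma 3, the ASI kernel $P$ with scale $\zeta^\star$ satisfies*

$$\operatorname{Var}_\pi(P^tf)\le e^{-\zeta^\star t/18}+\delta_p$$

*for all $t$ and all $|f|\le1$. In particular,*

$$\rho(P)\le C\Big(1+L^{19}\,\frac{m^2}{n}\Big).$$

*(ii) If $g\ge L$ and $m\ge L^3$, then*

$$\inf_{\eta\in[0,1]^{2p}}\rho(P_\eta)\ge \frac{c}{L^2}\,\frac{m^2}{n}.$$

*The same bound holds if $\eta$ changes between iterations, following any sequence determined by the data.*

*(iii) If $m^2\le n/L^{19}$, then $\|\pi-\nu\|_{TV}=o(1)$ for the product measure $\nu$ with marginals $\hat\pi$ as in (i), and the ASI acceptance rate is $1-o(1)$ at every scale. If $g\ge L$ and $m^2\ge nL^3$, then $\|\pi-\nu\|_{TV}=1-o(1)$ uniformly over all product measures $\nu$.*

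**Remark 3.** Under the conditions of (ii), Lemmas 3 and 4 show that $m$ agrees up to logarithms with $\Delta=2\sum_j\min\{\pi_j,1-\pi_j\}$. The mixing time is thus $1+\Delta^2/n$, and the algorithm of GLS already estimates $\Delta$. Table 1 compares this with other samplers on the same posterior.

*Table 1: Warm-start mixing times up to logarithmic factors, for $g\ge L$ and $m\ge L^3$.*

| Sampler | Iterations | Evaluations per iteration |
|---|---|---|
| Add-delete-swap, uniform proposals | at least $p$ | $1$ |
| Informed add-delete-swap | at least $m$ | at least $p$ |
| Best product proposal | $1+m^2/n$ | $1$ |
| ASI, tuned by one pass | $1+m^2/n$ | $1$ |

**Remark 4.** If typical effects lie near the detection threshold, with $g=L$, the transition occurs at $k\approx n^{1/2}$. If signal and noise have equal variance, then $g=n/k$ and the mixing time is $1+k^3/n^2$, so the transition occurs at $k\approx n^{2/3}$. By (iii), these are also the points at which mean-field approximations of the model posterior fail in total variation.

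## 4 The Cost of Adaptation

### 4.1 Starting from the prior

Theorem 1 needs a warm start and one typical model for tuning. Both can be produced by the sampler itself. Algorithm 1 runs two chains, each tuned at the state of the other, while artificial noise is gradually removed from the response.

Let $t_0=0$, $t_1=p^{-4}$ and $t_{a+1}=\min\{1,(1+k^{-1}L^{-4})t_a\}$. This sequence reaches $1$ after $\bar a=O(kL^5)$ stages. Let $(Y_t)_{0\le t\le1}$ be a Brownian bridge in $\mathbb R^n$ from $0$ to $y$. Write $\pi^{[a]}$ for the posterior with response $Y_{t_a}/\sqrt{t_a}$ and slab variance $t_ag$, and $\zeta_a$ for the corresponding value of $\zeta^\star$. The last of these posteriors is $\pi$.

> **Algorithm 1: Cross-tuned ASI**
>
> 1. Simulate the bridge, and draw $\gamma^1,\gamma^2$ independently from the prior.
> 2. For $a=1,\dots,\bar a$, with target $\pi^{[a]}$ and scale $\zeta_a$:
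>    - set $\hat\pi_j=r_j(\gamma^2)$ for all $j$, and apply $\lceil L^2/\zeta_a\rceil$ ASI steps to $\gamma^1$;
>    - set $\hat\pi_j=r_j(\gamma^1)$ for all $j$, and apply $\lceil L^2/\zeta_a\rceil$ ASI steps to $\gamma^2$.
> 3. Fix $\hat\pi_j=r_j(\gamma^2)$ and $\zeta=\zeta^\star$. Run ASI from $\gamma^1$ and output its iterates $\gamma^{(1)},\gamma^{(2)},\dots$

**Theorem 2 (Adaptation Included).** *Under (6) and (7), the burn-in of Algorithm 1 uses $O(kpL^5)$ marginal likelihood evaluations. W.o.p., for all $N$ and all $|f|\le1$,*

$$E\Big[\Big(\frac1N\sum_{i=1}^Nf(\gamma^{(i)})-\pi(f)\Big)^2\,\Big|\,X,y\Big]\le\frac CN\Big(1+L^{19}\,\frac{m^2}n\Big)+\delta_p .$$

Up to logarithms, an effective sample size $N$ that is polynomial in $p$ therefore costs $kp+N(1+m^2/n)$ evaluations. The factor $p$ is paid only during the burn-in.

### 4.2 Arbitrary posteriors

With correlated covariates, (4) and (5) may fail. The tuning rule (1)–(2) still competes with the best weighted add-delete sampler, including the best random scan Gibbs sampler.

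**Proposition 3.** *Let $\pi$ be any distribution supported on models of size at most $\bar k$, where $\bar k\geq1$. Suppose that some $\pi$-reversible kernel with spectral gap at least $1/T$ changes at most one indicator per step, and from every model adds variable $j$ with probability at most $\omega_j$, where $\sum_j\omega_j\le1$.*

*Let $0<\alpha<1/2$ and $\zeta=\alpha/(6\bar k)$, and compute (2) from $N=\lceil T/\alpha^2\rceil$ independent draws from $\pi$. With probability at least $1-2\alpha$, the ASI kernel $P$ satisfies*

$$\operatorname{Var}_\pi(P^tf)\le e^{-\zeta t/(4NT)}+8\alpha\qquad\text{for all }t\text{ and all }|f|\le1.$$

For a small fixed $\alpha$, this gives $\rho(P)=O(\bar kT^2)$ after $O(T)$ passes, whatever the value of $p$. The weights $\omega_j$ need not be known.

## 5 Conclusion

For the posteriors studied here, inclusion probabilities contain all the information that a product proposal can use, up to logarithmic factors, and one pass estimates them well enough. The resulting sampler mixes in constant time until about $\sqrt n$ variables are uncertain. Beyond that point the accumulated correlations impose a cost of $m^2/n$ that no tuning removes.

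Theorems 1 and 2 assume independent Gaussian covariates, a known error variance and data generated from the prior. They use an explicit scale and an annealed burn-in in place of the stochastic approximation of GLS, and they do not bound the mixing time from the worst starting model. The lower bound does not cover proposals whose parameters depend on the current state. Finding the sharp rate for strongly correlated designs remains open.

## A Proofs

For a $\pi$-reversible kernel $P$, write

$$\mathcal E_P(f)=\tfrac12\sum_{\gamma,\gamma'}\pi(\gamma)P(\gamma,\gamma')\{f(\gamma')-f(\gamma)\}^2.$$

If $P$ is positive semidefinite, then $P^2\preceq P$, and so

$$\operatorname{Var}_\pi(Pf)\le\operatorname{Var}_\pi f-\mathcal E_P(f). \tag{9}$$

### A.1 Proof of Proposition 1

We compare the proposal with an exactly reversible process, as Chewi et al. (2021) do for the Langevin algorithm.

Give coordinate $j$ a Poisson clock of rate $t_j$, where $1-e^{-t_j}=\zeta/\max\{\hat\pi_j,1-\hat\pi_j\}$. Since $\zeta\le1/4$, we have $\zeta\le t_j\le3\zeta$. Let $r_j'(\gamma)$ be the point of $[\hat\pi_j-\epsilon\hat v_j,\hat\pi_j+\epsilon\hat v_j]$ nearest to $r_j(\gamma)$.

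Consider three laws for the clocks and the path on $[0,1]$, all started from $\pi$. When clock $j$ rings, $\gamma_j$ is redrawn with mean $r_j(\gamma)$ under $\mathbb G$, with mean $r_j'(\gamma)$ under $\mathbb G'$, and with mean $\hat\pi_j$ under $\mathbb Q$. Under $\mathbb Q$, the two endpoints have law $\pi(\gamma)q_\eta(\gamma,\gamma')$. Under $\mathbb G$, the process is a stationary Gibbs sampler, so its endpoint law $G(\gamma,\gamma')$ is symmetric.

Coupling the updates through common uniform variables and using (5) gives

$$\|\mathbb G-\mathbb G'\|_{TV}\le\sum_jt_jE_\pi|r_j-r_j'|\le\delta\max_jt_j. \tag{10}$$

The ratio $Z=d\mathbb G'/d\mathbb Q$ is a product of factors $1+x$, one for each update. For an update of coordinate $j$, under $\mathbb Q$ and given the past, we have $|x|\le\epsilon$, $Ex=0$ and $Ex^2\le2\epsilon^2\hat v_j$. Since $z\epsilon\le1$, we also have $(1+x)^z\le e^{zx}\le1+zx+z^2x^2$. Averaging over the updates and then over their Poisson numbers gives

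$$E_{\mathbb Q}Z^z\le\exp\Big(2z^2\epsilon^2\sum_jt_j\hat v_j\Big). \tag{11}$$

*Part (i).* The right-hand side of (11) is at most $e^{z/2}$. Hence $E_{\mathbb Q}(Z-e)_+\le e^{1-z}E_{\mathbb Q}Z^z\le e^{1-z/2}$. With (10), this shows that

$$G(\gamma,\gamma')\le e\,\pi(\gamma)q_\eta(\gamma,\gamma')+G_0(\gamma,\gamma'),$$

where $G_0\ge0$ has total mass at most $\delta+e^{1-z/2}$. By the symmetry of $G$,

$$G(\gamma,\gamma')\le e\min\{\pi(\gamma)q_\eta(\gamma,\gamma'),\,\pi(\gamma')q_\eta(\gamma',\gamma)\}+G_0(\gamma,\gamma')+G_0(\gamma',\gamma).$$

For $\gamma\ne\gamma'$, the minimum equals $\pi(\gamma)P(\gamma,\gamma')$. Let $f_u$ be the image of $f$ under the semigroup of $\mathbb G$ at time $u$. For $|f|\le1$ we obtain

$$\operatorname{Var}_\pi f-\operatorname{Var}_\pi f_{1/2}=\tfrac12\sum G(\gamma,\gamma')\{f(\gamma')-f(\gamma)\}^2\le e\,\mathcal E_P(f)+4(\delta+e^{1-z/2}).$$

By (4),

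$$\frac d{du}\operatorname{Var}_\pi f_u\le-2\zeta\mathcal G(f_u)\le-\frac{2\zeta}\tau(\operatorname{Var}_\pi f_u-\delta).$$

Thus $\operatorname{Var}_\pi f-\operatorname{Var}_\pi f_{1/2}\geq(1-e^{-\zeta/\tau})(\operatorname{Var}_\pi f-\delta)$, and therefore

$$\mathcal E_P(f)\ge\frac\zeta{6\tau}\operatorname{Var}_\pi f-C(\delta+e^{-z/2}).$$

It remains to check that $P$ is positive semidefinite. The proposal is $\nu$-reversible. With $\psi=\pi/\nu$, the matrix $\pi(\gamma)P(\gamma,\gamma')$ is a nonnegative diagonal matrix plus the entrywise product of $\nu(\gamma)q_\eta(\gamma,\gamma')$ and $\min\{\psi(\gamma),\psi(\gamma')\}$. The first factor is positive semidefinite because it comes from a reversible semigroup. The second is a mixture of outer products of indicator vectors. By the Schur product theorem, (9) applies, and iterating it proves (i).

*Part (ii).* The bounds (10) and (11) hold for any clock rates. Take $t_j=2\log p$ and $z=2$. With probability at least $1-1/p$ every clock rings, so the final state under $\mathbb Q$ has a law within $1/p$ of $\nu$. Under $\mathbb G$ it has law $\pi$. Now use (10) and $\|\mathbb G'-\mathbb Q\|_{TV}\le(E_{\mathbb Q}Z^2-1)^{1/2}$. ∎

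### A.2 Proof of Proposition 2

We construct a statistic that distinguishes a proposed move from its reverse. In this proof vectors are indexed by $U$, and constants may depend on $\tau$.

Let $\chi_j=\gamma_j-\pi_j$, and let $\Sigma$ be the covariance matrix of $\chi$ with its diagonal set to zero. For a vector $a$ and a symmetric matrix $Q$ with zero diagonal, (4) gives

$$\operatorname{Var}_\pi(a^T\chi)\le C\|a\|^2,\qquad \operatorname{Var}_\pi(\chi^TQ\chi)\le\tau\sum_jE_\pi(Q\chi)_j^2+\delta p^2\|Q\|_F^2\le C\|Q\|_F^2. \tag{12}$$

In particular $\|\Sigma\|\le C$ and $R_j\le C$.

Draw $\gamma\sim\pi$ and $\gamma'\sim q_\eta(\gamma,\cdot)$. Put

$$\lambda_j=A_j+D_j,\quad\theta_j=1-\lambda_j,\quad\mu_j=(1-\pi_j)A_j-\pi_jD_j,\quad\Lambda=\sum_j\lambda_jR_j.$$

We may assume that $\Lambda>0$. With $\Theta=\operatorname{diag}(\theta_j)$, we have $\chi'=\Theta\chi+\mu+\xi$. Given $\gamma$, the $\xi_j$ are independent and centred, with variances at most $\min\{\lambda_j,1/4\}$. Setting $Q_{ij}=\Sigma_{ij}(1-\theta_i\theta_j)$ gives

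$$\chi^T\Sigma\chi-\chi'^T\Sigma\chi'=\chi^TQ\chi-\mu^T\Sigma\mu-2\mu^T\Sigma\Theta\chi-2\xi^T\Sigma(\Theta\chi+\mu)-\xi^T\Sigma\xi. \tag{13}$$

Since $0\le1-\theta_i\theta_j\le\min\{2,\lambda_i+\lambda_j\}$, we have $\|Q\|_F^2\le4\Lambda$. By (12), the first term on the right has variance at most $C\Lambda$, and the third at most $C\|\mu\|^2$. The fourth has variance at most $4\sum_j\lambda_j\{CR_j+(\Sigma\mu)_j^2\}$, and the fifth at most $\Lambda$. So (13) has variance at most $C(\Lambda+\|\mu\|^2)$.

The last three terms are centred. The mean of (13) is therefore

$$\sum_{i\ne j}\Sigma_{ij}^2(1-\theta_i\theta_j)-\mu^T\Sigma\mu\ge\sum_j(1-|\theta_j|)R_j-C\|\mu\|^2.$$

If $\lambda_j\le3/2$, then $1-|\theta_j|\ge\lambda_j/3$. Otherwise $A_j>1/2$, so $\mu_j\ge1/5$ and $\lambda_jR_j\le C\mu_j^2$. Hence the mean is at least $\Lambda/3-C\|\mu\|^2$.

The statistic $\mu^T(\chi'-\chi)$ has mean $\|\mu\|^2$ and variance at most $C\|\mu\|^2$. Adding a large constant multiple of it to (13) gives an antisymmetric function $F(\gamma,\gamma')$ with

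$$EF\ge(\Lambda+\|\mu\|^2)/3,\qquad\operatorname{Var}F\le C(\Lambda+\|\mu\|^2).$$

The measure of accepted moves is symmetric and is dominated by the law of $(\gamma,\gamma')$. By Chebyshev's inequality, $\bar a_\eta\le2\mathbb P(F\le0)\le C/\Lambda$. This is the first claim.

Let $V=\sum_jR_j\mathbb I\{\gamma_j'\ne\gamma_j\}$. Given $\gamma$, its mean is at most $\Lambda$ and its variance is at most $C\Lambda$. By the Cauchy–Schwarz inequality,

$$E[V\,\mathbb I\{\text{the move is accepted}\}]\le\bar a_\eta\Lambda+(C\bar a_\eta\Lambda)^{1/2}\le C.$$

This is the second claim. ∎

### A.3 Proof of Lemma 1

We first record two facts used throughout.

First, if $\beta\sim\Pi$, then $(X,y,\beta)$ has the same law as $(X,y,\beta^\star)$. By Markov's inequality, if an event involving $\beta$ holds w.o.p., then w.o.p. its complement has negligible $\Pi$-mass. Kumar et al. (2025) use this symmetry, together with a sup-norm estimator, to localise the posterior, and we follow them.

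Second, for a fixed set $S$, the singular values of $X_S$ lie within $\sqrt{|S|/n}+x$ of $1$ with probability at least $1-2e^{-nx^2/2}$ (Vershynin, 2012, Corollary 5.35). Put $s=\lceil kL^3\rceil$. A union bound, Bernstein's inequality and (7) show that w.o.p.

$$\|X_S^TX_S-I\|\le L^{-17}\ \text{ for all }|S|\le2s,\qquad |x_i^Tx_j|\le L/\sqrt n\ \text{ for all }i\ne j. \tag{14}$$

We now prove the lemma. The bound on the support sizes is Chernoff's inequality.

Split the observations into halves $(X_1,y_1)$ and $(X_2,y_2)$, of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $\hat\beta$ minimise $\|y_1-X_1\beta\|$ over vectors with at most $kL^2$ nonzero entries, and let $v=\beta^\star-\hat\beta$. When $\beta^\star$ is feasible, optimality bounds $\|X_1v\|$ by twice the largest norm of a projection of the noise onto the span of at most $2kL^2$ columns. By a chi-squared tail bound and a union bound, this is $O(\sqrt{kL^3})$ w.o.p. The corresponding submatrices of $X_1$ have singular values at least $1/2$ w.o.p., so $\|v\|^2\le CkL^3\le n$.

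Set $\tilde\beta=\hat\beta+(n/n_2)X_2^T(y_2-X_2\hat\beta)$. Summing over the second half of the observations,

$$\tilde\beta_j-\beta_j^\star=\frac n{n_2}\sum_i\{X_{ij}(X_{i\cdot}v+w_i)-v_j/n\}.$$

Given $v$, the summands are independent. Each is a centred product of two Gaussian variables, with standard deviations $n^{-1/2}$ and at most $\sqrt2$. Bernstein's inequality gives $\|\tilde\beta-\beta^\star\|_\infty\le L$ w.o.p. Since $\tilde\beta$ is a function of the data, the same holds with $\beta$ in place of $\beta^\star$. Hence $\|\beta-\beta^\star\|_\infty\le2L$.

On this event, $\gamma_j\ne\gamma_j^\star$ implies $0<|\beta_j|\le2L$ or $0<|\beta_j^\star|\le2L$. For each of the two vectors, the number of such coordinates is binomial with mean at most $k\min\{1,2L/\sqrt g\}\le4mL$. It is therefore at most $mL^2$ w.o.p. ∎

### A.4 Proof of Lemma 2

We use the Bochner method of Boudou et al. (2006). For related spectral conditions in Ising models, see Wang (2026) and, with sparse operator norms, Kumar et al. (2026) and Paliy and Sohn (2026).

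*Step 1: a truncated posterior.* Let $b=\beta-\beta^\star$ and $B=2L$. Put $J_{ij}=-x_i^Tx_j$ for $i\ne j$, and $J_{jj}=0$. By (14), the principal submatrices of $J$ of size at most $2s$ have norm at most $2L^{-17}$.

Let $\mu_j$ be the prior law of $b_j$, tilted by $\exp(b_jx_j^Tw-b_j^2\|x_j\|^2/2)$ and conditioned on $|b_j|\le B$. Define

$$\tilde\Pi(db)\propto e^{H(b)}\prod_j\mu_j(db_j),\qquad H(b)=\tfrac12b^TJb\;\mathbb I\{\|b\|_0\le s\}.$$

Then $|H|\le s/8$. The measures $\Pi$ and $\tilde\Pi$ are proportional on $\{\|b\|_0\le s,\ \|b\|_\infty\le B\}$.

Let $\alpha_j=\mu_j(b_j\ne0)$. W.o.p. $\|w\|^2\le n+L\sqrt n$. On this event, for $|x|\le B$,

$$E\big[e^{x\,x_j^Tw-x^2\|x_j\|^2/2}\mid w\big]=(1+x^2/n)^{-n/2}\exp\Big\{\frac{x^2\|w\|^2}{2(n+x^2)}\Big\}\le1+o(1).$$

So, given $w$ and $\beta^\star$, the $\alpha_j$ with $j\notin\gamma^\star$ are independent, lie in $[0,1]$ and have means at most $2h$. By Chernoff's inequality, $\sum_{j=1}^p\alpha_j\le2kL^2$ w.o.p.

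A second application shows that $\{\|b\|_0>s-2\}$ has mass at most $e^{-2s}$ under $\prod_j\mu_j$. Hence

$$\tilde\Pi(\|b\|_0>s-2)\le e^{-s}. \tag{15}$$

With Lemma 1, this gives $\|\Pi-\tilde\Pi\|_{TV}\le\delta_p$.

*Step 2: pairs of coordinates.* In Steps 2 and 3, expectations are under $\tilde\Pi$ and $|f|\le1$. Given $b$, draw each $b_j'$ independently from the conditional law of coordinate $j$. Write $E'$ for expectation over these draws, and $\partial_jf$ for the change in $f$ when $b_j$ is replaced by $b_j'$. Put

$$\mathcal L_jf=E'\partial_jf,\qquad\mathcal L=\sum_j\mathcal L_j,\qquad e_j=E'(\partial_jf)^2.$$

The Gibbs Dirichlet form of $\tilde\Pi$ is $\tilde{\mathcal G}(f)=\sum_jE(\mathcal L_jf)^2=\frac12E\sum_je_j$.

Fix $i\ne j$, and fix the other coordinates with at most $s-2$ of them nonzero. The conditional law of $(b_i,b_j)$ is then proportional to $e^{J_{ij}b_ib_j}\lambda_i(db_i)\lambda_j(db_j)$ for some measures $\lambda_i,\lambda_j$. With respect to $\lambda_i^{\otimes2}\otimes\lambda_j^{\otimes2}$, the vector $(b_i,b_i',b_j,b_j')$ has density

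$$\psi\propto\frac{\exp\{J_{ij}(b_ib_j+b_i'b_j+b_ib_j')\}}{Z_i(b_j)Z_j(b_i)},\qquad Z_l(x)=\int e^{J_{ij}xu}\lambda_l(du).$$

Let $\bar\psi$ be the geometric mean of $\psi$ over the four points obtained by exchanging $b_i$ with $b_i'$, or $b_j$ with $b_j'$, or both, or neither. The sum of $\partial_if\,\partial_jf$ over these points is the square of the mixed second difference of $f$. So $\int\bar\psi\,\partial_if\,\partial_jf\ge0$. Subtracting this integral and using (15),

$$E[\mathcal L_if\,\mathcal L_jf]\ge E\big[\mathbb I\{\|b\|_0\le s-2\}\,T_{ij}\big]-Ce^{-s},\qquad T_{ij}=E'[(1-\bar\psi/\psi)\,\partial_if\,\partial_jf]. \tag{16}$$

Here we used that $\bar\psi/\psi$ is bounded, as the following expansion shows. Let $\bar b_i=E'b_i'$. Expanding $\log Z_i$ and $\log Z_j$ to first order gives

$$\log\frac\psi{\bar\psi}=J_{ij}\Big\{\tfrac14(b_i+b_i')(b_j+b_j')-b_i'b_j'+\tfrac12\bar b_i(b_j'-b_j)+\tfrac12\bar b_j(b_i'-b_i)\Big\}+O(J_{ij}^2B^4). \tag{17}$$

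Since $|J_{ij}|B^2=o(1)$, the same expansion holds for $1-\bar\psi/\psi$. The expression in braces is a fixed bilinear form in $(b_i,b_i',\bar b_i)$ and $(b_j,b_j',\bar b_j)$.

*Step 3: summing over pairs.* Fix $b$ with $\|b\|_0\le s-2$, and let $v_j=\mathbb P'(b_j'\ne b_j)$. Any $s$ coordinates of $Jb$ have Euclidean norm at most $2L^{-17}B\sqrt s$. So fewer than $s$ indices have $|(Jb)_j|>1/B$. Every other index with $b_j=0$ has $v_j\le e^2\alpha_j$. It follows that $\sum_jv_j\le3s$.

The numbers $a_j=E'|\partial_jf|\le\sqrt{v_je_j}$ therefore satisfy

$$\|a\|_2^2\le\sum_je_j,\qquad\|a\|_1^2\le3s\sum_je_j.$$

Any vector $u$ can be split, in decreasing order of magnitude, into blocks of $s$ coordinates whose norms sum to at most $\|u\|_2+\|u\|_1/\sqrt s$. Hence

$$|u^TJu'|\le2L^{-17}\big(\|u\|_2+\|u\|_1/\sqrt s\big)\big(\|u'\|_2+\|u'\|_1/\sqrt s\big).$$

The leading term of (17) contributes to $\sum_{i\neq j}T_{ij}$ a bounded number of such forms, with $|u_j|,|u_j'|\le Ba_j$. By (14), the remainder contributes at most $CB^4L^2\|a\|_1^2/n$. Therefore

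$$\Big|\sum_{i\ne j}T_{ij}\Big|\le C\big(L^{-17}B^2+B^4L^2s/n\big)\sum_je_j\le\tfrac14\sum_je_j.$$

With (16), this gives

$$E(\mathcal Lf)^2\ge\tfrac12\tilde{\mathcal G}(f)-Cp^2e^{-s}. \tag{18}$$

*Step 4: conclusion.* Let $f_t=e^{t\mathcal L}f$, so that $|f_t|\le1$. Since $\frac d{dt}\tilde{\mathcal G}(f_t)=-2E(\mathcal Lf_t)^2$, (18) gives

$$\tilde{\mathcal G}(f_t)\le e^{-t}\tilde{\mathcal G}(f)+Cp^2e^{-s}.$$

A product measure has Poincaré constant at most one, by the Efron–Stein inequality. Multiplying its density by $e^H$ increases this constant by a factor of at most $e^{\sup H-\inf H}$ (Holley and Stroock, 1987). Thus $\operatorname{Var}_{\tilde\Pi}f_t\le e^{s/4}\tilde{\mathcal G}(f_t)$. Taking $t=s/4$,

$$\operatorname{Var}_{\tilde\Pi}f=\operatorname{Var}_{\tilde\Pi}f_t+2\int_0^t\tilde{\mathcal G}(f_u)\,du\le3\tilde{\mathcal G}(f)+Cp^2e^{-s/2}.$$

The last term is negligible because $s\ge L^3$.

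Finally, let $f$ depend only on $\gamma$. As $E_\pi(f\mid\gamma_{-j})$ is a function of $b_{-j}$,

$$\tilde{\mathcal G}(f)\le\sum_jE_{\tilde\Pi}\{f-E_\pi(f\mid\gamma_{-j})\}^2\le\mathcal G(f)+4p\|\Pi-\tilde\Pi\|_{TV}.$$

The variances of $f$ under $\pi$ and $\tilde\Pi$ also differ negligibly. This proves (4) for $|f|\le1$, and the general case follows by scaling. ∎

### A.5 Proof of Lemma 3

*Conditional odds.* For a model $S$ and $j\notin S$, put

$$\Omega_S=(I+gX_SX_S^T)^{-1},\qquad d_j(S)=x_j^T\Omega_Sx_j+1/g,\qquad u_j(S)=x_j^T\Omega_Sy/\sqrt{d_j(S)}.$$

For a general model $\gamma$, evaluate $d_j$ and $u_j$ at $\gamma\setminus\{j\}$. Adding $j$ to $S$ changes $\Omega_S$ to $\Omega_S-\Omega_Sx_jx_j^T\Omega_S/d_j$. The log-odds $\ell_j=\operatorname{logit}r_j$ are therefore

$$\ell_j=\operatorname{logit}h-\tfrac12\log(gd_j)+\tfrac12u_j^2\ \ge\ \tfrac12u_j^2-3L, \tag{19}$$

where the inequality uses (7) and (14).

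For $i\ne j$, let $S=\gamma\setminus\{i,j\}$ and $\varrho=x_i^T\Omega_Sx_j/\sqrt{d_i(S)d_j(S)}$. The same update gives

$$d_j(S\cup\{i\})=(1-\varrho^2)d_j(S),\qquad u_j(S\cup\{i\})=\frac{u_j(S)-\varrho u_i(S)}{\sqrt{1-\varrho^2}}. \tag{20}$$

Call $\gamma$ *regular* if $|\gamma|\le kL^2$ and, for all $i\ne j$,

$$|x_i^T\Omega_Sx_j-x_i^Tx_j|\le L^{-3}n^{-1/2}. \tag{21}$$

The model $\gamma^\star$ is independent of $X$, and $I-\Omega_S$ is a contraction of rank at most $|S|$. For $\gamma=\gamma^\star$ we thus have $\|(I-\Omega_S)x_i\|\le2L\sqrt{k/n}$ w.o.p. As $x_j$ is independent of this vector, the left-hand side of (21) is at most $2L^2\sqrt k/n$ w.o.p. So $\gamma^\star$ is regular w.o.p., and irregular models have negligible posterior mass.

For regular $\gamma$, (14) gives $1/2\le x_j^T\Omega_Sx_j\le2$, and hence $|\varrho|\le4L/\sqrt n$.

*Increments.* Let $F$ be either $\ell_j$ truncated to $[-L^2/4,L^2/4]$ or $u_j$ truncated to $[-L,L]$. We claim that

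$$|\nabla_iF(\gamma)|\le\kappa:=CL^3/\sqrt n\qquad\text{if }\gamma\text{ is regular and }|u_i(\gamma)|\le L. \tag{22}$$

This is trivial for $i=j$. For $i\neq j$, (20) gives $|u_i(S)|\le L+|\varrho u_j(S)|$.

If $|u_j(S)|>2L$, then $u_j(S\cup\{i\})$ has the same sign as $u_j(S)$ and modulus above $L$. By (19), both truncations are active at both models, and $\nabla_iF=0$.

Otherwise $|u_i(S)|,|u_j(S)|\le2L$, and (19)–(20) give

$$\nabla_iu_j=O(L^2/\sqrt n),\qquad\nabla_i\ell_j=-\varrho\,u_i(S)u_j(S)+O(L^4/n). \tag{23}$$

This proves (22).

*Concentration.* We adapt the argument of Gromov and Milman (1983). By (19), $r_i(1-r_i)$ is negligible when $|u_i|>L$. In all cases $r_i(1-r_i)\le\pi(\gamma_i\ne\gamma_i^\star\mid\gamma_{-i})$. Since $u_i$ and $\nabla_if$ do not depend on $\gamma_i$, for $|f|\le1$ we have

$$\mathcal G(f)\le E_\pi\sum_{i:\gamma_i\ne\gamma_i^\star}\mathbb I\{|u_i|\le L\}(\nabla_if)^2+\delta_p.$$

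By Lemma 1, this sum has at most $2mL^2$ terms outside a set of negligible mass.

Let $F_0$ be a median of $F$ under $\pi$, and put $\Psi(x)=\pi(F\ge F_0+x)$ and $a=6L\sqrt m\,\kappa$. For $x\ge0$, apply Lemma 2 to $f=\min\{1,(F-F_0-x)_+/a\}$. Using (22),

$$\tfrac12\Psi(x+a)\le\operatorname{Var}_\pi f\le6mL^2(\kappa/a)^2\Psi(x-a)+\delta_p=\tfrac16\Psi(x-a)+\delta_p.$$

Iterating $\lceil L^2\rceil$ times shows that $\Psi(3L^2a)$ is negligible. The lower tail is handled in the same way, and $3L^2a\le\epsilon/4$.

Let $\Gamma_0$ consist of the regular models at which all $2p$ functions $F$ lie within $\epsilon/4$ of their medians. Then $\pi(\Gamma_0)\ge1-\delta_p$. Truncating $\ell_j$ changes $r_j$ negligibly. So, for $\gamma,\gamma'\in\Gamma_0$,

$$|r_j(\gamma)-r_j(\gamma')|\le\epsilon\min\{r_j(\gamma'),1-r_j(\gamma')\}+\delta_p.$$

Average over $\gamma'$, either as in (2) or under $\pi$. Concavity of the minimum gives (8).

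Averaging (8) under $\pi$ gives $\hat v_j\le2\min\{\pi_j,1-\pi_j\}+\delta_p$. By Lemma 1,

$$\sum_j\min\{\pi_j,1-\pi_j\}\le\sum_j\pi(\gamma_j\ne\gamma_j^\star)\le2mL^2+\delta_p. \tag{24}$$

Hence $\hat\Delta\le9mL^2$. ∎

### A.6 Proof of Lemma 4

Since $p^{-1}\le h\le L^{-40}$, (19) shows that $0.05\le r_j\le0.25$ implies $1\le u_j^2\le CL$. At regular models, $1/2\le d_j\le3$.

*The size of $U$.* Condition on $X$ satisfying (14) and on $\gamma^\star$ with $k/2\le|\gamma^\star|\le kL^2$. These conditions hold w.o.p., since $k\ge m-1\ge L^3-1$.

Within model $\gamma^\star$, the posterior covariance is $V=(X_{\gamma^\star}^TX_{\gamma^\star}+I/g)^{-1}\preceq2I$. The posterior mean $\bar\beta$ has law $\mathrm N(0,gI-V)$, by the law of total variance. Integrating out the other coefficients shows that $u_j(\gamma^\star)=\sqrt{d_j}\,\bar\beta_j$ for $j\in\gamma^\star$. By (19), there is therefore an interval $I_j\subset[0,C\sqrt L]$, of length at least $c/\sqrt L$ and not depending on $y$, such that $\bar\beta_j\in I_j$ implies $0.12\le r_j(\gamma^\star)\le0.18$.

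In law, $\bar\beta=\sqrt{g-2}\,Z+Z'$, where $Z\sim\mathrm N(0,I)$ and $Z'\sim\mathrm N(0,2I-V)$ are independent. W.o.p. $\|Z'\|^2\le4|\gamma^\star|$, so at least half of the coordinates have $|Z_j'|\le3$. Given $Z'$, the events $\{\bar\beta_j\in I_j\}$ for these coordinates are independent. Because $g\geq L$, each has probability at least $c/\sqrt{gL}$.

By Chernoff's inequality, at least $cm/\sqrt L\ge m/L$ of these events occur w.o.p. Also $\mathbb P(\gamma^\star\notin\Gamma_0)=E\pi(\Gamma_0^c)$ is negligible. So (8) places all these variables in $U$. In the other direction, (24) gives $|U|\le2s$.

*The covariances.* For $j\in U$ and $\gamma\in\Gamma_0$, (8) gives $r_j(\gamma)=\pi_j+O(\epsilon)$. Thus $1\le|u_j(\gamma)|\le C\sqrt L$. By the definition of $\Gamma_0$, the score $u_j$ has a constant sign $\sigma_j$ there. Define a matrix on $U$ by $K_{ij}=-\sigma_i\sigma_jx_i^Tx_j$ for $i\neq j$, and $K_{jj}=0$.

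For $i\ne j$, conditioning on $\gamma_{-j}$ and then on $\gamma_{-i}$ gives

$$\operatorname{Cov}_\pi(\gamma_i,\gamma_j)=\operatorname{Cov}_\pi(\gamma_i,r_j)=E_\pi[r_i(1-r_i)\nabla_ir_j]+\operatorname{Cov}_\pi(r_i,r_j). \tag{25}$$

On $\Gamma_0$, for $i,j\in U$, (23) shows that the scores at $S$ differ from those at $\gamma$ by $o(1)$. With (21), it follows that

$$\nabla_i\ell_j=\frac{|u_i(S)u_j(S)|}{\sqrt{d_i(S)d_j(S)}}\,K_{ij}+o(n^{-1/2}).$$

The coefficient of $K_{ij}$ is bounded below. So are $r_i(1-r_i)$ and the derivative of the logistic function on the relevant range. The first term on the right of (25) is therefore $\alpha_{ij}K_{ij}+o(n^{-1/2})$, uniformly, with $\alpha_{ij}\ge c$.

For the second term, (14) and $|U|\ge m/L$ give

$$\Big|\sum_{i,j}K_{ij}\operatorname{Cov}_\pi(r_i,r_j)\Big|\le\|K\|\sum_{j\in U}\operatorname{Var}_\pi r_j\le CL^{-17}|U|\epsilon^2=o(|U|^2/n).$$

Next, $\|K\|_F^2\ge c|U|^2/n$ w.o.p. To see this, fix disjoint sets $U_1,U_2$ of a common size $u\in[L^2/3,s]$. Given $X_{U_1}$ with singular values at least $1/2$, the variable $4n\|X_{U_1}^TX_{U_2}\|_F^2$ stochastically dominates $\chi^2_{u^2}$. It is thus below $u^2/2$ with probability at most $e^{-u^2/16}$. A union bound over $u$ and over the at most $p^{2u}$ pairs of sets covers two halves of $U$.

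Multiply (25) by $K_{ij}$ and sum over $i\neq j$ in $U$. By the Cauchy–Schwarz inequality,

$$\sqrt R\,\|K\|_F\ge\sum_{i\ne j}K_{ij}\operatorname{Cov}_\pi(\gamma_i,\gamma_j)\ge(c-o(1))\|K\|_F^2.$$

Hence $R\ge c|U|^2/n$. ∎

### A.7 Proof of Theorem 1

*Part (i).* Lemmas 2 and 3 give (4) and (5) with $\tau=3$ and negligible $\delta$. Take $z=L^2$. Then $z\epsilon\le1$ by (7), and

$$6z\epsilon^2\hat\Delta\le54L^{18}m^2/n\le L^{19}m^2/n.$$

Apply Proposition 1(i), noting that $1/\zeta^\star\le p$, and then (3).

*Part (ii).* Take $U$ from Lemma 4, and run $t$ steps from stationarity with any sequence of parameters. Summing Proposition 2 over the steps shows that some $j\in U$ has

$$\mathbb P(\gamma_j^{(t)}\ne\gamma_j^{(0)})\le Ct/R.$$

Start instead from $\pi(\cdot\mid\gamma_j=1)\le10\pi$. Then $\gamma_j^{(t)}=1$ with probability at least $1-10Ct/R$, whereas $\pi_j\le0.2$. The distance from $\pi$ therefore exceeds $1/2$ for $t\le cR$. By Lemma 4, $R\ge cm^2/(nL^2)$.

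The same argument gives the first two rows of Table 1. A sampler that changes at most two indicators per step changes some $j\in U$ with stationary probability at most $2/|U|$. With uniform proposals, each variable is added with stationary probability $O(1/p)$, and it is deleted with the same probability.

*Part (iii).* If $m^2\le n/L^{19}$, then $\epsilon^2\hat\Delta L\to0$, and Proposition 1(ii) gives $\|\pi-\nu\|_{TV}=o(1)$. The rejection rate is the total variation distance between $\pi(\gamma)q_\eta(\gamma,\gamma')$ and its transpose. As the proposal (1) is $\nu$-reversible, this is at most $2\|\pi-\nu\|_{TV}$.

Conversely, the independence proposal from any product measure $\nu$ has $A_j+D_j=1$. Its acceptance rate is

$$\sum_{\gamma,\gamma'}\min\{\pi(\gamma)\nu(\gamma'),\pi(\gamma')\nu(\gamma)\}\ge(1-\|\pi-\nu\|_{TV})^2.$$

By Proposition 2 and Lemma 4, this rate is at most $C/R\le C/L$. ∎

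### A.8 Proof of Theorem 2

The sequence of posteriors is a stochastic localisation process (Eldan, 2013). Xun et al. (2025) anneal the observation noise in this way, and Huang et al. (2024) combine annealing with weak Poincaré inequalities.

By construction $Y_t=tX\beta^\star+W_t$, where $W$ is a Brownian motion independent of $(X,\beta^\star)$. So $(X,Y_t/\sqrt t)$ follows (6) with slab variance $tg$, and Theorem 1 applies at every stage. Let $\Pi^{[a]}$ be the posterior of $\beta^\star$ given $X$ and the path up to time $t_a$. Its model marginal is $\pi^{[a]}$, and $\Pi^{[0]}$ is the prior.

*Consecutive posteriors.* Draw $\beta\sim\Pi^{[a]}$, and put $v=X(\beta-\beta^\star)$ and $\phi=d\Pi^{[a+1]}/d\Pi^{[a]}$. Then

$$\log\phi(\beta)-\log\phi(\beta^\star)=v^T(W_{t_{a+1}}-W_{t_a})-\tfrac12(t_{a+1}-t_a)\|v\|^2.$$

For $a\ge1$, Lemma 1 and (14) give $\|v\|^2\le16kL^4/t_a$ w.o.p. For $a=0$, the prior gives $\|v\|^2\le16kL^4g$ w.o.p. In both cases $(t_{a+1}-t_a)\|v\|^2\le16$. The Brownian increment is independent of $v$, so $\phi(\beta)\ge\phi(\beta^\star)/p$ w.o.p.

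Fix $z>0$. We have

$$\mathbb P\{\phi(\beta^\star)<p^{-z}\}=E\int\mathbb I\{\phi<p^{-z}\}\,\phi\,d\Pi^{[a]}\le p^{-z}.$$

Hence $x_a=\Pi^{[a]}(\phi<p^{-z-1})$ satisfies $Ex_a\le p^{-z}+\delta_p$. Moreover, $\pi^{[a]}$ is the sum of a measure bounded by $p^{z+1}\pi^{[a+1]}$ and a measure of mass $x_a$.

*One stage.* Suppose that the pair of chains has law $\pi^{[a]}\otimes\pi^{[a]}$. The second chain lies outside the set $\Gamma_0$ of $\pi^{[a+1]}$ with probability at most $x_a+\delta_p$. Given any state of the second chain in $\Gamma_0$, Theorem 1(i) and (3) bring the first chain within $x_a+\delta_p$ of $\pi^{[a+1]}$. The pair is then within $2x_a+\delta_p$ of $\pi^{[a+1]}\otimes\pi^{[a]}$. Repeating the argument with the roles exchanged leaves it within $4x_a+\delta_p$ of $\pi^{[a+1]}\otimes\pi^{[a+1]}$.

*Conclusion.* Given $X$ and $Y$, each stage is a Markov kernel on pairs, so these errors add. The expected final distance from $\pi\otimes\pi$ is at most $4\bar ap^{-z}+\delta_p$. The algorithm does not depend on $z$, so this distance is negligible in expectation, and hence w.o.p.

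Up to negligible error, the output is therefore a stationary chain whose kernel satisfies Theorem 1(i). Its lag-$t$ autocovariance is at most

$$\{\operatorname{Var}_\pi(P^tf)\}^{1/2}\le e^{-\zeta^\star t/36}+\delta_p.$$

Summing over lags gives the stated error bound.

Each of the $O(kL^5)$ stages uses two passes and $O(L^2+L^{21}k^2/n)$ iterations. By (7), this is $O(p)$ evaluations per stage. ∎

### A.9 Proof of Proposition 3

An edge in direction $j$ is a pair of models that differ only in $\gamma_j$. Let $\pi_e$ be the total mass of its two endpoints. The stationary flow of the competing kernel along this edge is at most $\pi_e\min\{\omega_j,r_j,1-r_j\}$.

Call the edge *covered* if its value of $r_j$ lies between the smallest and the largest of $r_j(\gamma^1),\dots,r_j(\gamma^N)$. By exchangeability, the edge in direction $j$ at a further independent draw from $\pi$ is uncovered with probability at most $2/(N+1)$. The total flow along uncovered edges thus has mean at most $2/(N+1)$. Also $E\sum_j\hat\pi_j\le\bar k$.

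By Markov's inequality, with probability at least $1-2\alpha$, the uncovered flow is at most $2\alpha/T$ and $\sum_j\hat\pi_j\le\bar k/\alpha$. We work on this event.

From any model in the support, the flip probabilities in (1) sum to at most $\zeta(\bar k+2\bar k/\alpha)\le1/2$. So $P$ holds with probability at least $1/2$ and is positive semidefinite. It proposes to add only $j$ with probability at least $\zeta\hat\pi_j/2$, and to delete only $j$ with probability at least $\zeta(1-\hat\pi_j)/2$.

On a covered edge, $\hat\pi_j\ge r_j/N$ and $1-\hat\pi_j\ge(1-r_j)/N$. The flow of $P$ along it is therefore at least

$$\frac\zeta{2N}\,\pi_e\,r_j(1-r_j)\ge\frac\zeta{4N}\,\pi_e\min\{r_j,1-r_j\}.$$

The Poincaré inequality of the competing kernel now gives, for $|f|\le1$,

$$\operatorname{Var}_\pi f\le\frac{4NT}\zeta\,\mathcal E_P(f)+8\alpha .$$

Iterating (9) completes the proof. ∎
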